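# A SIMPLE PROOF OF THE CONVERGENCE RATES OF REGULARIZATION WITH COMPACTLY SUPPORTED RADIAL BASIS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lin and Yuan (2006) showed that regularization with Wendland functions, Buhmann functions, or their products with a Gaussian is rate optimal in the periodic white noise model, and remains so when tuned from the data. Their proof rests on separate theorems about the Fourier transforms of the first two classes, and on Kneip's oracle inequality. In this paper we prove both of their theorems, for all the parameter values they allow, without these results. Wendland and Buhmann functions are shown to be scale mixtures of one type with a monotone weight. A single calculus lemma then gives the positivity and the exact order of their Fourier transforms. Adaptation follows from the Cauchy–Schwarz inequality and a fourth moment.

*Key words and phrases:* adaptive estimation, method of regularization, radial basis functions, rate of convergence, scale mixture.

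## 1. Introduction

Radial basis functions with compact support lead to sparse kernel matrices, which makes them attractive for smoothing large data sets. For their construction see, for example, Wu (1995), Wendland (1995) and Buhmann (2001). Lin and Yuan (2006) showed that this sparsity costs nothing in the rate of convergence. In this paper we first recall the functions they considered, and then give an elementary and self-contained proof of their results.

The setting is the white noise model
$$Y_n(t)=\int_{-\pi}^t f(s)\,ds+n^{-1/2}B(t),\qquad t\in[-\pi,\pi],\tag{1.1}$$
where $B$ is a Brownian motion and $f$ lies in a periodic Sobolev ellipsoid of order $m$. Given a radial basis function $\Phi(x)=\phi(|x|)$, one estimates $f$ by penalized least squares. The penalty is the squared norm of the reproducing kernel Hilbert space of the periodization of $\Phi$; see Wahba (1990) for background. The estimator depends on $\Phi$ through the Fourier transform, which we normalize as
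$$\tilde\Phi(\omega)=\int_{-\infty}^{\infty}\Phi(x)e^{-i\omega x}\,dx .$$
The main difficulty in finding its rate of convergence is to show that, for a suitable $p>1$,
$$\tilde\Phi(\omega)\sim(1+|\omega|)^{-p}\quad\text{on the whole real line.}\tag{1.2}$$
An expansion at infinity is not enough, since a zero of $\tilde\Phi$ at one integer would make the estimator inconsistent.

Lin and Yuan (2006) quote (1.2) from Wendland (1998) for one class and from Buhmann (2003) for the other, and the two results have different proofs. Wendland functions in odd dimensions are handled through Laplace transforms and convolution powers of $1-\cos t$; see also Wendland (2005). For Buhmann functions, positivity comes from a theorem of Misiewicz and Richards (1994) on integrals of Bessel functions, and the order of decay requires a further argument. Zastavnyi (2006) and Cho, Chung and Yun (2018) studied larger families, the latter by expanding hypergeometric functions in squares of Bessel functions. For adaptive tuning, Lin and Yuan quote the oracle inequality of Kneip (1994). The reworked proof of that inequality by Künzel, Pollard and Yang (2014) uses exponential inequalities, packing numbers and chaining. We need none of these results.

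Closest to our treatment of (1.2) are Makai (1952) and Cho, Chung and Park (2023). They use Sturm's comparison theorem, which yields the positivity of Hankel transforms of nonincreasing functions. The positivity in our Lemma 1 and Proposition 1 is therefore known. Our integration by parts for Buhmann functions is also the spatial counterpart of a step in Theorem 5.3 of the latter paper. What we add is that monotonicity gives both bounds in (1.2) at once, with no asymptotic expansion, and that the Wendland functions have a monotone weight too. In place of Sturm's theorem we use Mammana's quadratic identity for third order differential equations; see, for example, Lazer (1966).

Section 2 defines the radial basis functions. Section 3 states the Fourier estimates and the main theorem, and Section 4 treats adaptive tuning. Some remarks are made in Section 5. All proofs are in the Appendix.

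We write $A\sim B$ if $A/B$ lies between two positive constants. These constants, and those denoted by $c$ and $C$, may depend on the radial basis functions and on the ellipsoid. They never depend on $n$, $f$, or a running variable such as $\omega$, $\ell$ or $\lambda$.

## 2. Three Classes of Radial Basis Functions

We attach to each function below an *exponent* $p>1$. A scaled version $\sigma^{-1}\phi(r/\sigma)$, with $\sigma>0$ fixed, belongs to the same class and has the same exponent.

### 2.1. Wendland functions

Let $Ih(r)=\int_r^\infty t\,h(t)\,dt$. For integers $d\ge1$ and $k\ge1$, the Wendland function is
$$\phi_{d,k}=I^k\psi,\qquad \psi(r)=(1-r)_+^L,\qquad L=\lfloor d/2\rfloor+k+1 .$$
Its exponent is $p=2k+2$.

### 2.2. Buhmann functions

For $0<\mu\le1/2$ and $\nu\ge1$, the Buhmann function is
$$\phi(r)=\int_{r^2}^\infty(1-r^2/s)^\gamma s^\alpha(1-s^\mu)_+^\nu\,ds .$$
Its exponent is $p=2\alpha+3$. We assume only that
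$$-1<\alpha\le\min\{\gamma/2,\ \gamma-1/2\}.\tag{2.1}$$
This covers each of the three parameter ranges in Lin and Yuan (2006). In all of them $\alpha>-1$, and the remaining conditions are:

1. $\gamma\ge1$ and $\alpha\le\gamma/2$;
2. $\gamma\ge1/2$ and $\alpha\le\min(1/2,\gamma-1/2)$;
3. $\gamma\ge(d-1)/2$ and $2\alpha\le\gamma-(d-1)/2$, with $d\ge2$.

### 2.3. Product functions

Following Gaspari and Cohn (1999), one may also take $\phi(r)=e^{-\varrho r^2/2}\phi_1(r)$, where $\varrho>0$ and $\phi_1$ is a scaled Wendland or Buhmann function. The exponent is that of $\phi_1$.

## 3. Rates of Convergence

In the trigonometric basis, (1.1) becomes
$$y_\ell=\theta_\ell+\epsilon_\ell,\qquad \epsilon_\ell=n^{-1/2}z_\ell,\qquad \ell=0,1,\ldots,\tag{3.1}$$
with independent standard normal $z_\ell$. For $Q>0$, the Sobolev ellipsoid is
$$H^m(Q)=\Big\{\theta:\sum\rho_\ell\theta_\ell^2\le Q\Big\},\qquad \rho_\ell=1+\lceil\ell/2\rceil^{2m}\sim(1+\ell)^{2m}.$$
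The estimator of Lin and Yuan (2006) minimizes $\sum(y_\ell-\theta_\ell)^2+\lambda\sum\beta_\ell\theta_\ell^2$ term by term, where $\beta_\ell=1/\tilde\Phi(\lceil\ell/2\rceil)$. Thus
$$\hat\theta_\ell=\tau_\ell y_\ell,\qquad \tau_\ell=(1+\lambda\beta_\ell)^{-1}.\tag{3.2}$$
Writing $\|\theta\|^2=\sum\theta_\ell^2$, its risk is
$$E\|\hat\theta-\theta\|^2=\frac1n\sum\tau_\ell^2+\sum(1-\tau_\ell)^2\theta_\ell^2.\tag{3.3}$$
The order of $\beta_\ell$ comes from the following criterion.

**Proposition 1.** *Let $a>0$ and $1<p\le a+2$. Let $v$ be nonnegative and nonincreasing on $(0,\infty)$, with $0<v(0+)<\infty$ and $v=0$ on $[1,\infty)$. If*
$$\phi(r)=\int_r^\infty(1-r^2/t^2)^a\,t^{p-2}v(t)\,dt,\qquad r>0,\tag{3.4}$$
*then (1.2) holds.*

We shall see that Wendland functions have this form with $a=2k$, and Buhmann functions with $a=\gamma+1$. This leads to the next statement.

**Proposition 2.** *Every function of Section 2 satisfies (1.2) with its exponent $p$. Consequently $\beta_\ell\sim(1+\ell)^p$.*

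The main theorem now follows in a few lines. It comprises all three parts of Theorem 1 of Lin and Yuan (2006), who take $m\ge1$.

**Theorem 1.** *Let $\phi$ be a scaled Wendland function, a scaled Buhmann function, or a product function, with exponent $p$. If $0<m\le p$ and $\lambda\sim n^{-p/(2m+1)}$, then the estimator (3.2) satisfies*
$$\sup_{\theta\in H^m(Q)}E\|\hat\theta-\theta\|^2\sim n^{-\frac{2m}{2m+1}} .$$
*No estimator has a maximum risk of smaller order.*

## 4. Adaptive Tuning

When $m$ is unknown, the tuning parameters can be chosen to minimize Mallows' criterion
$$S(\tau)=\sum\Big\{(\tau_\ell^2-2\tau_\ell)y_\ell^2+\frac2n\tau_\ell\Big\}.\tag{4.1}$$
Let $\phi_1,\ldots,\phi_J$ be a fixed list of functions from Section 2 with a common exponent $p$. Theorem 2 of Lin and Yuan (2006) is the case of one function at scales $\sigma_1,\ldots,\sigma_J$. The list may also contain several values of $\varrho$.

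**Theorem 2.** *Let $(\lambda^*,j^*)$ be a measurable minimizer of (4.1) over $\lambda\in[0,1]$ and $j\in\{1,\ldots,J\}$, and let $\hat\theta^*$ be the resulting estimator. Then, for every square summable $\theta$,*
$$E\|\hat\theta^*-\theta\|^2\le72\inf_{\lambda,j}E\|\hat\theta-\theta\|^2+\frac Cn.\tag{4.2}$$
*Hence, for every $0<m\le p$,*
$$\sup_{\theta\in H^m(Q)}E\|\hat\theta^*-\theta\|^2\sim n^{-\frac{2m}{2m+1}} .$$

## 5. Discussion

The representation (3.4) shows where the hypotheses come from. The condition $k\ge1$ is $a>0$. Of the three inequalities in (2.1), $\alpha>-1$ is $p>1$, $\alpha\le\gamma/2$ is $p\le a+2$, and $\alpha\le\gamma-1/2$ makes $v$ nonincreasing. The boundary cases need no separate treatment, and neither does the case $m=p$ in Theorem 1.

Two steps in the proof of Theorem 1 are standard. The bias bound is the usual one for Tikhonov regularization (Engl, Hanke and Neubauer (1996)), and the lower bound is the usual hypercube argument (Tsybakov (2009)). In Theorem 2, the idea that the growth of the risk absorbs the fluctuations of the criterion is already in Kneip (1994). His inequality covers all ordered smoothers and has a leading constant arbitrarily close to one, which (4.2) does not. The rate does not depend on this constant. By allowing it to be larger we can bound the interaction of signal and noise deterministically. What remains is a process involving neither $\theta$ nor $n$, and it can be controlled by differentiating in $\log\lambda$.

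## Appendix

Fix $a>0$ and put $K(x)=\int_{-1}^1(1-s^2)^a\cos(xs)\,ds$.

**Lemma 1.** *For $x>0$, $\ \int_0^x t^{a+1}K(t)\,dt\sim\min(x,1)^{a+2}$.*

**Proof.** Let $u(x)=x^{a+1}K(x)$ and $U(x)=\int_0^xu(t)\,dt$. On $(0,1]$ we have $K\sim1$, because $\cos(xs)\ge\cos1>0$. So it suffices to show that $U\sim1$ on $[1,\infty)$.

Integration by parts gives
$$K+K''=\int_{-1}^1(1-s^2)^{a+1}\cos(xs)\,ds=-\frac{2(a+1)}{x}K' .$$
Equivalently, $u''+qu=0$, where $q=1-b/x^2$ and $b=a(a+1)>0$. This equation yields three identities:
$$(u^2+u'^2)'=\frac{2b\,uu'}{x^2},\qquad (U+u')'=\frac{b\,u}{x^2},\qquad \big\{U(2u'+qU)-u^2\big\}'=\frac{2b\,U^2}{x^3}.$$
By the first, $e^{b/x}(u^2+u'^2)$ is nonincreasing, so $u$ and $u'$ are bounded on $[1,\infty)$. By the second, $U$ is bounded there too. In the third, the expression in braces is $O(x^{2a+2})$ as $x\to0$. Hence, for $x\ge1$,
$$U(2u'+qU)\ge2b\int_0^1t^{-3}U(t)^2\,dt>0 .$$
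The factor $2u'+qU$ is bounded on $[1,\infty)$, so $|U|$ is bounded away from zero there. Since $U$ is continuous and $U(1)>0$, the lemma follows. ∎

**Proof of Proposition 1.** As $\tilde\Phi$ is even and continuous, we may take $\omega>0$. The Fourier transform of $x\mapsto(1-x^2/t^2)_+^a$ is $tK(\omega t)$. Therefore
$$\tilde\Phi(\omega)=\int_0^\infty g(t)\,t^{a+1}K(\omega t)\,dt,\qquad g(t)=t^{p-a-2}v(t).$$
After a change of variable, Lemma 1 says that
$$\int_0^\infty h(t)\,t^{a+1}K(\omega t)\,dt\sim\int_0^{1/\omega}h(t)\,t^{a+1}\,dt\tag{A.1}$$
whenever $h$ is the indicator of a bounded interval with left endpoint $0$, with constants depending only on $a$. Since $p\le a+2$, the function $g$ is nonincreasing. Hence $g=\int_0^\infty1_{\{g>s\}}\,ds$ is a mixture of such indicators, and (A.1) holds for $h=g$. Both uses of Fubini's theorem are valid because $K$ is bounded and $t^{p-1}v(t)$ is integrable. Thus
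$$\tilde\Phi(\omega)\sim\int_0^{1/\omega}t^{p-1}v(t)\,dt\sim(1+\omega)^{-p},$$
where the last step uses $c\,1_{(0,c)}\le v\le C\,1_{(0,1)}$. ∎

**Proof of Proposition 2.** For the first two classes we exhibit $v$ on $(0,1)$, extend it by zero, and apply Proposition 1.

*Wendland functions.* Let $T=-t^{-1}d/dt$ on $(0,1)$, so that $ITh=h$ when $h(1-)=0$. Since $\psi$ vanishes to order $L\ge k+1$ at $1$, we have $\psi=I^{k+1}T^{k+1}\psi$. Cauchy's formula for repeated integration, in the variable $t^2/2$, gives
$$\phi_{d,k}(r)=I^{2k+1}T^{k+1}\psi(r)=\frac1{4^k(2k)!}\int_r^1(t^2-r^2)^{2k}\,t\,T^{k+1}\psi(t)\,dt .$$
Up to the constant factor, this is (3.4) with $a=2k$, $p=2k+2$ and $v=t^{2k+1}T^{k+1}\psi$.

For integers $i,j\ge0$,
$$T\{t^{-i}(1-t)^j\}=i\,t^{-i-2}(1-t)^j+j\,t^{-i-1}(1-t)^{j-1},$$
so $T$ preserves nonnegative combinations of such terms. Starting from $T\psi=Lt^{-1}(1-t)^{L-1}$, we find that $v\ge0$ and $v(0+)=L\cdot1\cdot3\cdots(2k-1)$. Starting from $\psi''=L(L-1)(1-t)^{L-2}$, we find that $T^k\psi''\ge0$. Now apply $T^k$ to the identity $\psi''=t^2T^2\psi-T\psi$. By Leibniz' rule and $T(t^2)=-2$,
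$$0\le T^k\psi''=t^2T^{k+2}\psi-(2k+1)T^{k+1}\psi=-t^{-2k}v' .$$
So $v$ is nonincreasing.

*Buhmann functions.* Put $\kappa=2\gamma-2\alpha$ and $w(t)=(1-t^{2\mu})^\nu$. By (2.1), $\kappa\ge1$ and $\gamma>-1/2$. Since $2\mu\le1\le\nu$, the function $w$ is decreasing and convex on $(0,1)$. Substituting $s=t^2$ and integrating by parts,
$$\phi(r)=\int_r^12t(t^2-r^2)^\gamma\,t^{-\kappa}w\,dt=\frac1{\gamma+1}\int_r^1(1-r^2/t^2)^{\gamma+1}\,t^{2\alpha+1}(\kappa w-tw')\,dt .$$
Up to the constant factor, this is (3.4) with $a=\gamma+1$, $p=2\alpha+3$ and $v=\kappa w-tw'\ge0$. We have $v(0+)=\kappa$ and $v'=(\kappa-1)w'-tw''\le0$. Finally, (2.1) gives $1<p\le a+2$.

*Scaling and products.* Scaling replaces $\tilde\Phi(\omega)$ by $\tilde\Phi(\sigma\omega)$, which preserves (1.2). Multiplication by $e^{-\varrho x^2/2}=Ee^{iZx}$, where $Z$ is $N(0,\varrho)$, replaces it by $E\tilde\Phi(\omega-Z)$. This preserves (1.2) too, as one sees by taking expectations in Peetre's inequality
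$$(1+|Z|)^{-p}\le\frac{(1+|\omega-Z|)^{-p}}{(1+|\omega|)^{-p}}\le(1+|Z|)^p ,$$
which follows from $1+|x+y|\le(1+|x|)(1+|y|)$. ∎

**Proof of Theorem 1.** Put $N=\lambda^{-1/p}$. By Proposition 2, $\lambda\beta_\ell\sim\{(1+\ell)/N\}^p$. So, for $\lambda>0$ in any bounded range,
$$\sum\tau_\ell^2\sim\sum\min\Big\{1,\Big(\frac N{1+\ell}\Big)^{2p}\Big\}\sim N.\tag{A.2}$$
Since $0<m/p\le1$,
$$(1-\tau_\ell)^2\le\min(1,\lambda\beta_\ell)^2\le(\lambda\beta_\ell)^{2m/p}\le CN^{-2m}\rho_\ell .$$
The risk (3.3) therefore lies between $cN/n$ and $C(N/n+N^{-2m})$ throughout $H^m(Q)$. As $N\sim n^{1/(2m+1)}$, both bounds have the stated order.

For optimality, let $M=\lceil n^{1/(2m+1)}\rceil$. Take $\theta_\ell=\pm\delta n^{-1/2}$ with independent fair signs for $\ell<M$, and $\theta_\ell=0$ otherwise. Then $\sum\rho_\ell\theta_\ell^2\le C\delta^2\le Q$ for a small fixed $\delta>0$. By independence and scaling, the Bayes risk is $c_\delta M/n$, where $c_\delta>0$ is the Bayes risk for estimating the mean from one $N(\pm\delta,1)$ observation. Every estimator has maximum risk at least $c_\delta M/n\sim n^{-2m/(2m+1)}$. ∎

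**Proof of Theorem 2.** At $\lambda=0$ the criterion is $\sum(2/n-y_\ell^2)$, which is $+\infty$ almost surely by the law of large numbers. For $\lambda>0$ we have $\tau_\ell\le(\lambda\beta_\ell)^{-1}$, and $\sum(1+z_\ell^2)/\beta_\ell<\infty$ almost surely because $p>1$. So the criterion and the series below converge absolutely, locally uniformly in $\lambda>0$. In particular, $\lambda^*>0$ almost surely.

We first reduce the problem to one about the noise alone. Define
$$D(\tau)=\sum\{(1-\tau_\ell)^2\theta_\ell^2+\tau_\ell^2\epsilon_\ell^2\},\qquad W(\tau)=\sum\tau_\ell(\epsilon_\ell^2-1/n).$$
Expanding $y_\ell^2$ in (4.1) gives
$$S(\tau)+\|\theta\|^2=D(\tau)-2W(\tau)-2\sum(2\tau_\ell-\tau_\ell^2)\theta_\ell\epsilon_\ell .$$
Let $\tau$ correspond to a fixed $(\lambda,j)$ with $0<\lambda\le1$, and $\tau^*$ to $(\lambda^*,j^*)$. Write $D,W$ and $D^*,W^*$ for the corresponding values. The function $2x-x^2$ has Lipschitz constant $2$ on $[0,1]$, so $S(\tau^*)\le S(\tau)$ implies
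$$D^*\le D+2W^*-2W+4\sum|\tau_\ell^*-\tau_\ell|\,|\theta_\ell\epsilon_\ell| .$$
Now $|\tau_\ell^*-\tau_\ell|\le\tau_\ell^*(1-\tau_\ell)+(1-\tau_\ell^*)\tau_\ell$. By the Cauchy–Schwarz inequality, the last term is therefore at most $4(D^*D)^{1/2}\le D^*/2+8D$. Hence $2D^*\le36D-8W+8W^*$. Since $D^*\ge\sum(\tau_\ell^*\epsilon_\ell)^2$, we obtain
$$D^*\le36D-8W+\frac1n\sum_{j=1}^J\sup_{t\ge0}F_j(t)_+,\tag{A.3}$$
where
$$F_j(t)=\sum\{8\tau_\ell(z_\ell^2-1)-\tau_\ell^2z_\ell^2\}$$
is computed from $\phi_j$ with $\lambda=e^{-t}$.

Next we bound the supremum. Fix $j$, write $F=F_j$, and put $N=e^{t/p}$. As $d\tau_\ell/dt=\tau_\ell(1-\tau_\ell)$, we have $F'=X-A$, where
$$X=\sum(8-2\tau_\ell)\tau_\ell(1-\tau_\ell)(z_\ell^2-1),\qquad A=2\sum\tau_\ell^2(1-\tau_\ell).$$
The indices with $N\le1+\ell\le2N$ have $\lambda\beta_\ell\sim1$, so $A\ge cN$. The terms of $X$ are independent and centered, so $EX^4\le C(\sum\tau_\ell^2)^2\le CN^2$ by (A.2). Since $(X-A)_+\le X^4/A^3$, we have $E\{F'(t)_+\}\le C/N$. Therefore
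$$E\sup_{t\ge0}F(t)_+\le E|F(0)|+C\int_0^\infty e^{-t/p}\,dt<\infty ,$$
and this bound involves neither $n$ nor $\theta$.

Finally, $\|\hat\theta^*-\theta\|^2\le2D^*$, while $ED=E\|\hat\theta-\theta\|^2$ and $EW=0$. Taking expectations in (A.3) proves (4.2), the risk at $\lambda=0$ being infinite. The choice $\lambda=n^{-p/(2m+1)}$ in (4.2), together with both assertions of Theorem 1, gives the rate. ∎
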